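\documentclass[a4paper,11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\rms}[1]{\big\|#1\big\|_{L^2}}

\title{A short proof of the minimax rates for linear and quadratic functionals on sparsity classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collier, Comminges and Tsybakov determined the non-asymptotic minimax rates for estimating the sum, the sum of squares and the $\ell_2$-norm of an $s$-sparse Gaussian mean. We give short, self-contained proofs of their theorems, for the same estimators, for all values of the parameters, and with explicit constants. The lower bounds come from one application of the Cauchy--Schwarz inequality to a prior with one spike in each of $s$ blocks. The upper bounds come from a pathwise comparison of the estimator with its value on pure noise. With two further one-dimensional lemmas, the same argument gives the rates on $\ell_q$-balls, with constants that do not depend on $q$.
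\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d,
\end{equation}
with independent standard normal $\xi_j$, a known $\sigma>0$ and an unknown $\theta\in\R^d$. The quantities to be estimated are
$$
L(\theta)=\sum_{j=1}^d\theta_j,\qquad Q(\theta)=\sum_{j=1}^d\theta_j^2,\qquad \sqrt{Q(\theta)}=\|\theta\|_2 .
$$
For a functional $T$ and a set $\Theta\subseteq\R^d$, the minimax risk is
$$
R_T^*(\Theta)=\inf_{\hat T}\sup_{\theta\in\Theta}\E_\theta(\hat T-T(\theta))^2 .
$$
The infimum runs over all estimators, and $\E_\theta$ refers to the law $\Prob_\theta$ of \eqref{model}. We write $B_0(s)$ for the set of vectors with at most $s$ non-zero coordinates, and $B_q(r)=\{\theta:\sum_j|\theta_j|^q\le r^q\}$ for $q>0$.

\smallskip

Collier, Comminges and Tsybakov \cite{CCT} proved that $R_L^*(B_0(s))$ is of order $\sigma^2s^2\log(1+d/s^2)$ and that thresholding attains this rate. They obtained the corresponding results for $Q$, for $\sqrt Q$ and for the balls $B_q(r)$. Their lower bounds, which build on \cite{Baraud,CL04}, use a uniformly distributed support. The overlap of two such supports is hypergeometric, and it is compared with a binomial variable through a coupling from \cite{Aldous}. A theorem on fuzzy hypotheses \cite{Tsybakov} then turns the resulting chi-square bound into a risk bound. Their upper bounds split the coordinates according to the true and the selected supports, and use truncated Gaussian moments and two-sided estimates of the Mills ratio. Among later treatments of the linear functional, \cite{CCTV} keeps the uniform prior, and the lectures \cite{Han} pass through testing and total variation. In \cite{XH}, which allows general weights, the prior has independent coordinates. Both the sparsity and the value of the functional are then random and have to be controlled by deviation inequalities.

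\smallskip

In this paper, we reprove the minimax estimation theorems of \cite{CCT} (Theorems 1--9 there) without these tools. For the lower bounds, we put one spike in each of $s$ disjoint blocks. The sparsity and the functionals are then deterministic, and the likelihood ratio is still a product. Its second moment takes one line to compute, and the Cauchy--Schwarz inequality bounds the risk directly, with no reduction to testing. For the upper bounds, we subtract from the estimator its value at $\theta=0$. This leaves the functional, an explicit linear term in the case of $Q$, and at most $s$ bounded terms. Everything needed about Gaussian tails follows from the single inequality \eqref{tail}. The complete proof of the main result, Theorem~\ref{thL}, consists of Lemmas~\ref{lemCS}--\ref{lemtail} and Sections~\ref{lowL} and~\ref{upL}. The same three lemmas give the results for $Q$ and $\sqrt Q$ on $B_0(s)$. The Appendix is needed only for $\ell_q$-balls. We do not revisit the sections of \cite{CCT} on unknown $\sigma$ and on testing.

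\smallskip

Several ingredients are classical. The block prior is the independent blocks prior from the estimation of a sparse vector \cite{Johnstone}; it also appears in multiple testing \cite{ACR}. Lemma~\ref{lemCS} is a form of the constrained risk inequality of Brown and Low \cite{BL}, applied to a mixture as in the work of Cai and Low \cite{CL04,CL11}, together with Ingster's second moment formula \cite{IS}. The Poisson representation of the non-central chi-square law is standard, and bounds related to Lemma~\ref{lemQ} are known for soft thresholding \cite{J01,CL05}. Our contribution is the shorter route to the theorems. No outside result is invoked in the proofs.

\section{Minimax estimation of the linear functional}\label{secL}

For an integer $s\ge1$ put
$$
\lambda_s=\log(1+d/s^2),\qquad
t_s=\begin{cases}2\lambda_s&\text{if } s<\sqrt d,\\ 0&\text{if } s\ge\sqrt d.\end{cases}
$$
For $t\ge0$ let
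$$
\hat L_t=\sum_{j=1}^d y_j\ind{y_j^2>\sigma^2t}.
$$
Almost surely $\hat L_0=\sum_jy_j$, so $\hat L_{t_s}$ is the estimator of \cite{CCT}. The next statement is their Theorem~1 with numerical constants.

\begin{theorem}\label{thL}
For all integers $1\le s\le d$ and all $\sigma>0$,
$$
\frac1{18}\,\sigma^2s^2\lambda_s\le R_L^*(B_0(s))\le\sup_{\theta\in B_0(s)}\E_\theta(\hat L_{t_s}-L(\theta))^2\le26\,\sigma^2s^2\lambda_s .
$$
\end{theorem}

On $B_q(r)$, the role of $s$ is played by the effective sparsity
\begin{equation}\label{defm}
m=\sup\big\{n\ge0:\ \sigma^2s^{2/q}\lambda_s\le r^2\ \text{ for all } s=1,\dots,n\big\}\in\{0,1,\dots,\infty\}.
\end{equation}
In \cite{CCT}, $m$ is the largest integer $s$ satisfying the inequality in \eqref{defm}. For $q\le1$ this is the same number, since $s^{2/q}\lambda_s$ increases with $s$. For $q>1$ the inequality holds for all large $s$, so that definition cannot be taken literally, and \eqref{defm} stops at the first failure.

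We set $t_*=0$ if $m>\sqrt d$, and we let $t_*$ be any number in $[2\lambda_m,8\lambda_m]$ if $1\le m\le\sqrt d$. If $m=0$ we set $t_*=\infty$, and every estimator with index $\infty$ is understood to be $0$. The estimators of \cite{CCT} correspond to the choice $8\lambda_m$. Define
$$
\psi_q^L=\begin{cases}\sigma^2d&\text{if } m>\sqrt d,\\ \sigma^2m^2\lambda_m&\text{if } 1\le m\le\sqrt d,\\ r^2&\text{if } m=0.\end{cases}
$$
From now on, $c$ and $C$ are positive absolute constants; in particular, they do not depend on $q$. Theorems 2 and 3 of \cite{CCT} take the following form.

\begin{theorem}\label{thLq}
For all $0<q\le1$, $d\ge1$ and $r,\sigma>0$,
$$
c\,\psi_q^L\le R_L^*(B_q(r))\le\sup_{\theta\in B_q(r)}\E_\theta(\hat L_{t_*}-L(\theta))^2\le C\psi_q^L .
$$
\end{theorem}

\section{Minimax estimation of the quadratic functional}

Throughout, $X$ is a standard normal variable. For $t\ge0$ let
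$$
\alpha(t)=\E(X^2\mid X^2>t),\qquad
\hat Q_t=\sum_{j=1}^d\big(y_j^2-\sigma^2\alpha(t)\big)\ind{y_j^2>\sigma^2t}.
$$
Thus $\hat Q_0=\sum_jy_j^2-d\sigma^2$ almost surely. For $\kappa>0$ put
$$
\omega_s=\begin{cases}s\lambda_s&\text{if } s<\sqrt d,\\ \sqrt d&\text{if } s\ge\sqrt d,\end{cases}
\qquad
\psi^Q=\min\big\{\kappa^4,\ \max(\sigma^2\kappa^2,\sigma^4\omega_s^2)\big\}.
$$
Let $\hat Q=\hat Q_{t_s}$ if $\kappa^4\ge\max(\sigma^2\kappa^2,\sigma^4\omega_s^2)$, and $\hat Q=0$ otherwise. The next result comprises Theorems 4 and 5 of \cite{CCT}.

\begin{theorem}\label{thQ}
For all integers $1\le s\le d$ and all $\kappa,\sigma>0$, the class $\Theta=B_2(\kappa)\cap B_0(s)$ satisfies
$$
\frac1{324}\,\psi^Q\le R_Q^*(\Theta)\le\sup_{\theta\in\Theta}\E_\theta(\hat Q-Q(\theta))^2\le144\,\psi^Q .
$$
\end{theorem}

For the balls $B_q(r)$, treated in Theorems 6 and 7 of \cite{CCT}, set $\psi_q^Q=\max(\sigma^2r^2,\sigma^4\omega_m^2)$ if $m\ge1$ and $\psi_q^Q=r^4$ if $m=0$.

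\begin{theorem}\label{thQq}
For all $0<q<2$, $d\ge1$ and $r,\sigma>0$,
$$
c\,\psi_q^Q\le R_Q^*(B_q(r))\le\sup_{\theta\in B_q(r)}\E_\theta(\hat Q_{t_*}-Q(\theta))^2\le C\psi_q^Q .
$$
\end{theorem}

\section{Minimax estimation of the $\ell_2$-norm}

Let $\hat N_t=\sqrt{\max(\hat Q_t,0)}$. The two statements below are Theorems 8 and 9 of \cite{CCT}.

\begin{theorem}\label{thN}
For all integers $1\le s\le d$ and all $\sigma>0$,
$$
\frac1{54}\,\sigma^2\omega_s\le R_{\sqrt Q}^*(B_0(s))\le\sup_{\theta\in B_0(s)}\E_\theta(\hat N_{t_s}-\|\theta\|_2)^2\le196\,\sigma^2\omega_s .
$$
\end{theorem}

Set $\psi_q^{\sqrt Q}=\sigma^2\omega_m$ if $m\ge1$ and $\psi_q^{\sqrt Q}=r^2$ if $m=0$.

\begin{theorem}\label{thNq}
For all $0<q<2$, $d\ge1$ and $r,\sigma>0$,
$$
c\,\psi_q^{\sqrt Q}\le R_{\sqrt Q}^*(B_q(r))\le\sup_{\theta\in B_q(r)}\E_\theta(\hat N_{t_*}-\|\theta\|_2)^2\le C\psi_q^{\sqrt Q}.
$$
\end{theorem}

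\section{Proofs of the lower bounds}

Dividing $y,\theta,\kappa$ and $r$ by $\sigma$, we assume in all the proofs that $\sigma=1$.

\subsection{General tools}

\begin{lemma}\label{lemCS}
Let $\theta\in\Theta$ and $\Delta\in\R$. Let $h$ be a random vector with finitely many values, each of which satisfies $\theta+h\in\Theta$ and $T(\theta+h)=T(\theta)+\Delta$. If $\E e^{\langle h,h'\rangle}\le4$ for an independent copy $h'$ of $h$, then $R_T^*(\Theta)\ge\Delta^2/9$.
\end{lemma}

\begin{proof}
Write $\E_h$ for the average over $h$. The mixture $\E_h\Prob_{\theta+h}$ has density
$Z=\E_h\exp(\langle h,y-\theta\rangle-\|h\|_2^2/2)$ with respect to $\Prob_\theta$. The Gaussian moment generating function gives $\E_\theta Z^2=\E e^{\langle h,h'\rangle}\le4$. If $\hat T$ has maximal risk $R<\infty$ on $\Theta$, then
$$
\Delta=\E_\theta\big[Z(\hat T-T(\theta))\big]-\E_h\E_{\theta+h}\big[\hat T-T(\theta+h)\big].
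$$
By the Cauchy--Schwarz inequality, $|\Delta|\le2\sqrt R+\sqrt R$.
\end{proof}

\begin{lemma}\label{lemblock}
Let $1\le n\le d$ and $\rho^2\le\lambda_n/2$. Suppose that $\Theta$ contains $0$ and every vector with $n$ coordinates equal to $\rho$ and the others equal to $0$. Then
$$
R_L^*(\Theta)\ge n^2\rho^2/9,\qquad R_Q^*(\Theta)\ge n^2\rho^4/9,\qquad R_{\sqrt Q}^*(\Theta)\ge n\rho^2/9 .
$$
\end{lemma}

\begin{proof}
Take $n$ disjoint blocks of $k=\lfloor d/n\rfloor\ge d/(2n)$ indices. Choose one index uniformly in each block, independently, and let $h$ equal $\rho$ at these indices and $0$ elsewhere. In each block, $h$ and $h'$ choose the same index with probability $1/k$. Since $e^{\rho^2}\le\sqrt{1+d/n^2}\le1+d/(2n^2)\le1+k/n$,
$$
\E e^{\langle h,h'\rangle}=\Big(1+\frac{e^{\rho^2}-1}{k}\Big)^n\le\Big(1+\frac1n\Big)^n\le e .
$$
Apply Lemma~\ref{lemCS} with $\theta=0$, noting that $L(h)=n\rho$ and $Q(h)=n\rho^2$.
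\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thL}}\label{lowL}

Take $n=s$ and $\rho^2=\lambda_s/2$ in Lemma~\ref{lemblock}. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thQ} and~\ref{thN}}

Let $n=\min(s,\lfloor\sqrt d\rfloor)$. Then
\begin{equation}\label{nl}
n\lambda_n\ge\omega_s/3,
\end{equation}
because $n=s$ if $s<\sqrt d$, while otherwise $n\ge\sqrt d/2$ and $\lambda_n\ge\log2$. Lemma~\ref{lemblock} with $n\rho^2=\omega_s/6$ therefore gives the lower bound in Theorem~\ref{thN}.

With $n\rho^2=\min(\kappa^2,\omega_s)/6$, the same lemma gives $R_Q^*(B_2(\kappa)\cap B_0(s))\ge\min(\kappa^4,\omega_s^2)/324$. Next let $e_1=(1,0,\dots,0)$ and $b=\min(\kappa,1)$. Apply Lemma~\ref{lemCS} with $\theta=\kappa e_1$ and the constant vector $h=-be_1$. Here $e^{b^2}\le e$ and $|\Delta|=b(2\kappa-b)\ge b\kappa$, so
\begin{equation}\label{twopoint}
R_Q^*(\Theta)\ge\min(\kappa^4,\kappa^2)/9\quad\text{whenever $\Theta$ contains the segment $[0,\kappa e_1]$.}
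\end{equation}
The larger of the two bounds is at least $\psi^Q/324$. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thLq}, \ref{thQq} and~\ref{thNq}}

If $m=0$, then $r^2<\lambda_1$, and Lemma~\ref{lemblock} with $n=1$ and $\rho^2=r^2/2$ gives all three bounds.

If $m\ge1$, take $n=\min(m,\lfloor\sqrt d\rfloor)$ and $\rho^2=\lambda_n/2$. By \eqref{defm} we have $n^{2/q}\rho^2\le r^2$, so Lemma~\ref{lemblock} applies to $B_q(r)$. As in \eqref{nl}, $n\lambda_n\ge\omega_m/3$ and $n^2\lambda_n\ge\psi_q^L/6$. This proves everything except the bound $R_Q^*(B_q(r))\ge cr^2$. That bound follows from \eqref{twopoint} with $\kappa=r$, since $r^2\ge\lambda_1\ge\log2$. \qed

\section{Proofs of the upper bounds}

We write $\|V\|_{L^2}=(\E V^2)^{1/2}$ for a random variable $V$. Given $t\ge0$, put $\alpha=\alpha(t)$ and
$$
g(z)=z\ind{z^2>t},\qquad G(v)=(v-\alpha)\ind{v>t},
$$
so that $\hat L_t=\sum_jg(y_j)$ and $\hat Q_t=\sum_jG(y_j^2)$.

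\begin{lemma}\label{lemtail}
We have $t\le\alpha\le t+2$. The variables $g(X)$ and $G(X^2)$ are centered, and
$$
\E g(X)^2\le(t+2)e^{-t/2},\qquad \E G(X^2)^2\le8e^{-t/2}.
$$
\end{lemma}

\begin{proof}
The density $f(v)=(2\pi v)^{-1/2}e^{-v/2}$ of $X^2$ satisfies $f(v+u)\le e^{-u/2}f(v)$. Integrating over $v>t$,
\begin{equation}\label{tail}
\Prob(X^2-t>u\mid X^2>t)\le e^{-u/2}\qquad\text{for all } t,u\ge0 .
\end{equation}
So, given $X^2>t$, the excess $X^2-t$ has mean at most $2$ and second moment at most $8$. The case $t=0$ of \eqref{tail} shows that $p=\Prob(X^2>t)\le e^{-t/2}$ for every $t$. Now $\E g(X)^2=p\alpha$ and $\E G(X^2)^2=p\operatorname{Var}(X^2\mid X^2>t)$. The means vanish by symmetry and by the definition of $\alpha$.
\end{proof}

We will also use that, for $s\le\sqrt d$,
\begin{equation}\label{num}
de^{-\lambda_s}\le s^2,\qquad \lambda_s\ge\log2>2/3 .
\end{equation}

\subsection{Proof of the upper bound in Theorem~\ref{thL}}\label{upL}

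If $s\ge\sqrt d$, the risk equals $d$, and $d\le2s^2\lambda_s$ because $\log(1+u)\ge u/2$ on $[0,1]$.

Let $s<\sqrt d$ and $t=2\lambda_s$. The function $\bar g(z)=z-g(z)$ is bounded by $\sqrt t$ in absolute value, and
\begin{equation}\label{idL}
\hat L_t-L(\theta)=\sum_jg(\xi_j)-\sum_j\big[\bar g(y_j)-\bar g(\xi_j)\big].
\end{equation}
The $j$th bracket vanishes when $\theta_j=0$, so the last sum is at most $2s\sqrt t$ in absolute value. By Lemma~\ref{lemtail} and \eqref{num}, the first sum has second moment at most $s^2(t+2)\le5s^2\lambda_s$. The risk is therefore at most $(\sqrt5+\sqrt8)^2s^2\lambda_s\le26s^2\lambda_s$. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{thQ} and~\ref{thN}}

Both follow from the inequality
\begin{equation}\label{keyQ}
\rms{\hat Q_{t_s}-Q(\theta)}\le2\|\theta\|_2+10\,\omega_s,\qquad\theta\in B_0(s).
\end{equation}
If $s\ge\sqrt d$, the error is $2\langle\theta,\xi\rangle+\sum_j(\xi_j^2-1)$, and \eqref{keyQ} is clear. Let $s<\sqrt d$ and $t=2\lambda_s$. The function $\bar G(v)=v-G(v)$ equals $v$ on $[0,t]$ and $\alpha$ on $(t,\infty)$. It is thus non-decreasing, with values in $[0,\alpha]$. We have
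$$
\hat Q_t-Q(\theta)=2\langle\theta,\xi\rangle+\sum_jG(\xi_j^2)-\sum_j\big[\bar G(y_j^2)-\bar G(\xi_j^2)\big],
$$
and again at most $s$ brackets are non-zero. By Lemma~\ref{lemtail} and \eqref{num}, the three terms have $L^2$-norms at most $2\|\theta\|_2$, $\sqrt8\,s\le5s\lambda_s$ and $s\alpha\le5s\lambda_s$. This proves \eqref{keyQ}.

On $B_2(\kappa)\cap B_0(s)$, the risk of $\hat Q_{t_s}$ is therefore at most $144\max(\kappa^2,\omega_s^2)$. The risk of the zero estimator is at most $\kappa^4$. Theorem~\ref{thQ} follows.

For the norm, note that for $a,b\ge0$ and $\tau>0$,
\begin{equation}\label{root}
|a-b|\le\tau+\frac{|a^2-b^2|}{\max(b,\tau)},
\end{equation}
since $|a-b|>\tau$ implies $a+b\ge\max(b,\tau)$. Take $a=\hat N_{t_s}$, $b=\|\theta\|_2$ and $\tau=\sqrt{\omega_s}$. Then $|a^2-b^2|\le|\hat Q_{t_s}-Q(\theta)|$, so \eqref{keyQ} and $\omega_s>2/3$ give
$$
\rms{\hat N_{t_s}-\|\theta\|_2}\le\sqrt{\omega_s}+2+10\sqrt{\omega_s}\le14\sqrt{\omega_s}.
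$$
This proves Theorem~\ref{thN}. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{thLq}, \ref{thQq} and~\ref{thNq}}

Let $\theta\in B_q(r)$. Then $\|\theta\|_2\le r$, and $|L(\theta)|\le r$ if $q\le1$. This settles the case $m=0$. The case $m>\sqrt d$ is covered by the above bounds for $t=0$, which did not use sparsity.

Let $1\le m\le\sqrt d$ and $t=t_*$. By \eqref{num} and Lemma~\ref{lemtail},
$$
de^{-t/2}\le m^2,\qquad \lambda_m\le t\le\alpha\le t+2\le11\lambda_m .
$$
The inequality in \eqref{defm} fails at $s=m+1$, so $r^q\le2m\lambda_m^{q/2}$. Hence, for $p\ge q$ and $u\ge\sqrt{\lambda_m}$,
\begin{equation}\label{count}
\sum_j\min(|\theta_j|,u)^p\le u^{p-q}r^q\le2m\,u^p .
\end{equation}
This bound replaces the count of non-zero brackets. We combine it with the following remark. If the $D_j$ are independent, $|D_j|\le b$ and $M=\sum_j\E|D_j|$, then $\E(\sum_jD_j)^2\le M^2+bM$, and so
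\begin{equation}\label{sumD}
\Big\|\sum_jD_j\Big\|_{L^2}\le M+b/2 .
\end{equation}

{\it Linear functional.} Let $D_j$ be the $j$th bracket in \eqref{idL}, so that $b=2\sqrt t$. Lemma~\ref{lemL} and \eqref{count} with $p=1$, $u=\sqrt t$ give $M\le6m\sqrt t$. Therefore
$$
\rms{\hat L_t-L(\theta)}\le m\sqrt{t+2}+6m\sqrt t+\sqrt t\le8m\sqrt{11\lambda_m},
$$
which proves Theorem~\ref{thLq}.

{\it Quadratic functional and norm.} By Lemma~\ref{lemQ}, we may replace $y_j^2$ by $\xi_j^2+W_j$ without changing the law of $\hat Q_t$. Here $W_j$ corresponds to $a=\theta_j$, and all the variables $\xi_j,W_j$ are independent. The error becomes
$$
\sum_j(W_j-\theta_j^2)+\sum_jG(\xi_j^2)-\sum_jD_j,\qquad D_j=\bar G(\xi_j^2+W_j)-\bar G(\xi_j^2).
$$
Lemma~\ref{lemQ} and \eqref{count} with $p=2$, $u=\sqrt\alpha$ show that \eqref{sumD} applies with $b=\alpha$ and $M\le2m\alpha$. Thus
$$
\rms{\hat Q_t-Q(\theta)}\le2\|\theta\|_2+\sqrt8\,m+2m\alpha+\alpha/2\le2\|\theta\|_2+33\,\omega_m .
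$$
Theorem~\ref{thQq} follows because $\|\theta\|_2\le r$. Using \eqref{root} with $\tau=\sqrt{\omega_m}$ as before, we get $\|\hat N_t-\|\theta\|_2\|_{L^2}\le37\sqrt{\omega_m}$, which is Theorem~\ref{thNq}. \qed

\section{Appendix: Auxiliary lemmas}

In both lemmas $t>0$ and $a\in\R$.

\begin{lemma}\label{lemL}
The variable $D=\bar g(a+X)-\bar g(X)$ satisfies $\E|D|\le3\min(|a|,\sqrt t)$.
\end{lemma}

\begin{proof}
Put $x=\sqrt t$. Since $|D|\le2x$, we may assume that $|a|\le x$. If $|X|$ and $|a+X|$ are both at most $x$, then $D=a$. If both exceed $x$, then $D=0$. In the remaining case $|D|\le x$ and $|X|\in[x-|a|,x+|a|]$. The density of $|X|$ is decreasing, so $[x-|a|,x]$ has probability at most $|a|/x$, and $[x,x+|a|]$ has no larger probability. Hence $\E|D|\le|a|+x\cdot2|a|/x$.
\end{proof}

\begin{lemma}\label{lemQ}
There is a variable $W\ge0$, independent of $X$, with mean $a^2$ and variance $4a^2$, such that $X^2+W$ has the law of $(a+X)^2$. The variable $D=\bar G(X^2+W)-\bar G(X^2)$ satisfies $0\le D\le\alpha$ and $\E D\le\min(a^2,\alpha)$.
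\end{lemma}

\begin{proof}
Let $W$ be the sum of a Poisson$(a^2/2)$ number of independent exponential variables of mean $2$. It has the stated mean and variance, and for $z\ge0$,
$$
\E e^{-z(X^2+W)}=(1+2z)^{-1/2}\exp\Big(-\frac{a^2z}{1+2z}\Big)=\E e^{-z(a+X)^2}.
$$
Since $\bar G$ is non-decreasing with values in $[0,\alpha]$, we have $0\le D\le\alpha$. Since $\E G(X^2)=0$, we have $\E D=a^2-\E G((a+X)^2)$. By a change of measure and symmetry,
$$
e^{a^2/2}\,\E G((a+X)^2)=\E\big[G(X^2)\cosh(aX)\big]=\E\big[G(X^2)\big(\cosh(aX)-\cosh(a\sqrt\alpha)\big)\big].
$$
The two factors in the last expectation are both non-positive for $X^2\le\alpha$ and both non-negative for $X^2\ge\alpha$. Hence $\E D\le a^2$.
\end{proof}

\end{document}
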